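\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Db}{\overline{D}}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Normal rays and the existence of longest paths\\ in sub-Lorentzian problems}
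\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove an existence theorem for longest paths on regular sub-Lorentzian manifolds that assumes neither global hyperbolicity nor geodesic completeness. Given a majorant of the distance that is finite at the endpoint, it suffices to find one admissible path longer than a threshold determined by the normal extremal rays ending nearby. For quadratic structures on bracket generating distributions this condition is also necessary, except for a meagre set of endpoints. In the Lorentzian case the exceptional set has measure zero. We also show that the growth condition on the time form in the theorem of Lokutsievskiy and Podobryaev is needed only along abnormal rays. Applications include left-invariant structures with sufficiently steep anti-norms on nilpotent Lie groups.
\end{abstract}

\section{Problem statement}

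Consider the Minkowski plane with the metric $dt^2-dx^2$. A path is admissible if $\dot t\ge|\dot x|$, and the straight segment is the longest admissible path between its endpoints. Now restrict the problem to one of two open subsets: the strip $|x|<1$, or the plane with a point removed. In both of them admissible paths with fixed endpoints can leave every compact set, and some timelike geodesics are incomplete. Yet in the strip every reachable point is reached by a longest path, while in the punctured plane this fails. Neither compactness nor completeness distinguishes these two cases.

In a general sub-Lorentzian problem we are given a convex cone $C^+_x$ of admissible velocities and a concave length function $\nu_x$ on it at each point $x$ of a manifold $M$. One looks for a solution of
\begin{equation}\label{eq:problem}
	\ell(\gamma)=\int_0^1\nu_{\gamma(t)}(\dot\gamma(t))\,dt\to\max,\qquad
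	\gamma(0)=x_0,\quad\gamma(1)=x_1,\quad\dot\gamma(t)\in C^+_{\gamma(t)}.
\end{equation}
L.\,V.~Lokutsievskiy and A.\,V.~Podobryaev~\cite{LP} proved that for a regular structure a solution exists for every reachable point $x_1$, provided that $H^1(M)=0$ and there is a 1-form $\tau$ with
\begin{equation}\label{eq:LP}
	d\tau=0,\qquad \tau_x(\xi)\ge\frac{|\xi|}{1+\dist_R(A,x)}\quad\text{for all }\xi\in C^+_x.
\end{equation}
Here $A\in M$ is fixed, and $|\cdot|$ and $\dist_R$ refer to a complete Riemannian metric. These conditions bound the Riemannian lengths of all admissible paths from $x_0$ to $x_1$, so they already fail for the strip.

We ask what decides the existence of a longest path when there is no such bound. The answer is a comparison of two numbers. A maximizing sequence that escapes to infinity cannot gain more length than a certain threshold, and only \emph{normal} extremal rays are needed to compute this threshold (Theorem~\ref{th:exist}). So a longest path exists if the distance exceeds the threshold. For quadratic bracket generating structures the converse holds outside a meagre set of endpoints, without any global assumptions on $M$ (Theorem~\ref{th:necessity}). The same method replaces the inequality in~\eqref{eq:LP} by a condition along \emph{abnormal} rays (Theorem~\ref{th:abnormal}). Earlier work is discussed in Section~\ref{sec:discussion}.

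\section{Sub-Lorentzian manifolds and their rays}

Let $M$ be a connected smooth manifold of dimension $n$ with a fixed complete Riemannian metric. We work with the class of structures introduced in~\cite{LP}.

\begin{definition}
A \emph{regular sub-Lorentzian manifold} is a triple $(M,C^+,\nu)$ with the following properties.
\begin{enumerate}
	\item[(1)] The set $C^+\subset TM$ is closed. Each fiber $C^+_x$ is a convex cone that contains $0$ and contains no lines.
	\item[(2)] The function $\nu\colon C^+\to[0,+\infty)$, called the \emph{anti-norm}, is upper semicontinuous. On each fiber it is concave and positively homogeneous of degree one.
\end{enumerate}
\end{definition}

The cones may have empty interior, and the anti-norm may vanish identically. A Lipschitz path $\gamma$, possibly constant, is \emph{admissible} if $\dot\gamma\in C^+$ almost everywhere. We write $\ell(\gamma)=\int\nu(\dot\gamma)\,dt$ for its length and $L(\gamma)$ for its Riemannian length. Passing to the Riemannian arc length parameter preserves admissibility and both lengths. The distance $\dist(x,y)$ is the supremum of $\ell$ over admissible paths from $x$ to $y$, where $\sup\varnothing=-\infty$. We fix the initial point $x_0$ and put
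\[
	D(x)=\dist(x_0,x).
\]

\begin{definition}\label{def:ray}
A \emph{ray} is a curve $\sigma\colon(-\infty,0]\to M$ with $L(\sigma)=+\infty$ all of whose segments $\sigma_s=\sigma|_{[s,0]}$ are admissible. The point $\sigma(0)$ is its \emph{end}. A ray is \emph{normal} if there is a $C^1$ function $\varphi$ on a neighborhood $U$ of the end such that $\varphi(\sigma(0))=0$ and
\begin{equation}\label{eq:normal}
	\dist(\sigma(s),y)\le\ell(\sigma_s)+\varphi(y)\qquad\text{for all }s\le0,\ y\in U.
\end{equation}
A ray is \emph{abnormal} if there is a $C^1$ function $\varphi$ on a neighborhood $U$ of the end such that $\varphi(\sigma(0))=0$, $d\varphi_{\sigma(0)}\ne0$, and $\varphi(y)\ge0$ for every $y\in U$ reachable from a point of the ray.
\end{definition}

Taking $y=\sigma(0)$ in~\eqref{eq:normal} shows that the segments of a normal ray are longest paths. For smooth structures, normal and abnormal rays are respectively normal and abnormal extremal trajectories of the Pontryagin maximum principle, see Lemma~\ref{lem:pmp}.

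The next notion takes the place of a closed time form.

\begin{definition}
A \emph{majorant} is an upper semicontinuous function $T\colon M\to\{-\infty\}\cup[0,+\infty]$ such that $T(x_0)\ge0$ and
\[
	T(y)\ge T(x)+\ell(\gamma)\qquad\text{for every admissible path $\gamma$ from $x$ to $y$.}
\]
\end{definition}

Clearly, $D\le T$. For instance, let $f$ be a $C^1$ function with $f(x_0)=0$ and $df\ge\nu$ on $C^+$. Replacing the negative values of $f$ by $-\infty$ gives a majorant.

Along any ray the function $s\mapsto T(\sigma(s))+\ell(\sigma_s)$ is non-decreasing. We define the \emph{value} of the ray by
\[
	v_T(\sigma)=\inf_{s\le0}\big(T(\sigma(s))+\ell(\sigma_s)\big)=\lim_{s\to-\infty}\big(T(\sigma(s))+\ell(\sigma_s)\big).
\]
If the ray is not contained in the set $\{T\ge0\}$, its value is $-\infty$. Otherwise
\begin{equation}\label{eq:value}
	0\le\ell(\sigma)\le v_T(\sigma)\le T(\sigma(0)).
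\end{equation}

\begin{definition}
The \emph{threshold} at a point $x$ is
\[
	b_T(x)=\lim_{r\to0+}\ \sup\big\{v_T(\sigma)\ \big|\ \sigma\text{ is a normal ray},\ \dist_R(\sigma(0),x)<r\big\}.
\]
\end{definition}

\section{Existence theorem}

\begin{theorem}\label{th:exist}
Let $(M,C^+,\nu)$ be a regular sub-Lorentzian manifold, and let $T$ be a majorant with $T(x_1)<+\infty$.
\begin{enumerate}
	\item[\emph{(1)}] If admissible paths $\gamma_k$ start at $x_0$, their endpoints tend to $x_1$, and $L(\gamma_k)\to+\infty$, then
	\[
		\limsup_{k\to\infty}\ell(\gamma_k)\le b_T(x_1).
	\]
	In particular, there are no such sequences if $b_T(x_1)=-\infty$.
	\item[\emph{(2)}] If $b_T(x_1)<\dist(x_0,x_1)$, then there is a longest path from $x_0$ to $x_1$.
\end{enumerate}
\end{theorem}

The hypothesis of the second theorem involves only the cones. We call a set \emph{invariant} if admissible paths starting in it stay in it.

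\begin{theorem}\label{th:abnormal}
Let $(M,C^+,\nu)$ be a regular sub-Lorentzian manifold. Suppose that $x_0$ lies in a closed invariant set $F\ne M$ that contains no abnormal rays. Then there is a longest path from $x_0$ to every point reachable from $x_0$.

In particular, this holds if there is an exact 1-form $\tau$ such that $\tau\ge0$ on $C^+$, $\tau_{x_0}\ne0$, and $\int_\sigma\tau=+\infty$ for every abnormal ray $\sigma$.
\end{theorem}

We first apply Theorem~\ref{th:exist} to a left-invariant problem whose admissible paths do not stay in a compact set.

\begin{example}\label{ex:sl2}
Let $G$ be the universal cover of $\mathrm{SU}_{1,1}\cong\mathrm{SL}_2(\R)$. As in~\cite{Pod}, we use coordinates $(c,w)\in\R\times\mathbb{C}$, where $(c,w)$ covers the matrix with the first row $(z,w)$ and $z=e^{ic}\sqrt{1+|w|^2}$. The left-invariant vector field given by $(a,\zeta)\in\R\times\mathbb{C}$ is
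\[
	\dot c=a+\mathrm{Im}\,(w\bar\zeta/z),\qquad\dot w=z\zeta-iaw.
\]
Longest paths are known to exist for cones lying strictly inside the Killing cone $a\ge|\zeta|$, see~\cite[Theorem~4]{Pod}. We take the Killing cone itself, the point $x_0=\id$, and any left-invariant anti-norm with
\[
	a-|\zeta|\le\nu(a,\zeta)\le\kappa\,(a-|\zeta|),\qquad\kappa>1.
\]
Write $|w|=\sinh\rho$. Along admissible paths we have $|\dot\rho|\le|\zeta|$ and $\dot c\ge a-|\zeta|\tanh\rho$. Hence
\[
	\dot c\ge(1-\tanh\rho)\,a,\qquad\kappa\dot c-\nu\ge\kappa\,(1-\tanh\rho)\,|\dot\rho|.
\]
So the function $\kappa c$ defines a majorant $T$. By the first inequality, $\rho$ is unbounded on every ray contained in $\{c\ge0\}$. By the second one, the value of a ray with the end $(c,w)$ is at most
\[
	\kappa c-\kappa\int_\rho^\infty(1-\tanh r)\,dr=\kappa\big(c-\ln(1+e^{-2\rho})\big).
\]
For $x_1=(c_1,0)$ with $c_1\ge0$ we get $b_T(x_1)\le\kappa(c_1-\ln2)$, while the path with $w\equiv0$ has length at least $c_1$. Therefore a longest path to $x_1$ exists whenever
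\[
	0\le c_1<\frac{\kappa\ln2}{\kappa-1}.
\]
For $\kappa\le5/4$ this interval contains values $c_1>\pi$. For such $c_1$, admissible paths from $\id$ to $x_1$ reach arbitrarily large $\rho$. Indeed, a path with real $w$ is admissible if $\dot c\ge|\dot\rho|/\cosh\rho$, and $\int_0^\infty d\rho/\cosh\rho=\pi/2$.
\end{example}

In this example we could estimate the values of all rays. The restriction to normal rays becomes essential in Sections~\ref{sec:necessity} and~\ref{sec:invariant}.

The proofs of both theorems rest on the following lemmas. The first one is a standard limit curve statement.

\begin{lemma}\label{lem:limit}
\emph{(1)} Let $\gamma_k$ be admissible paths with bounded Riemannian lengths whose initial points tend to $x$ and whose endpoints tend to $y$. Then there is an admissible path $\gamma$ from $x$ to $y$ with $\ell(\gamma)\ge\limsup\ell(\gamma_k)$.

\emph{(2)} Let $\gamma_k$ be either rays, or admissible paths defined on $[-R_k,0]$ with $R_k\to+\infty$. Suppose that they are parametrized by Riemannian arc length and $\gamma_k(0)\to y$. Then a subsequence converges locally uniformly to a ray $\sigma$ with the end $y$. Along this subsequence, for every majorant $T$ and every $s\le0$,
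\begin{equation}\label{eq:usc}
	\limsup_{k\to\infty}\big(T(\gamma_k(s))+\ell(\gamma_k|_{[s,0]})\big)\le T(\sigma(s))+\ell(\sigma_s).
\end{equation}
\end{lemma}

\begin{proof}
Following~\cite{LP}, we add the length as a new coordinate. The sets
\[
	V_x=\{(\xi,\eta)\in T_xM\times\R\ |\ \xi\in C^+_x,\ |\xi|\le1,\ 0\le\eta\le\nu(\xi)\}
\]
are non-empty, convex and compact. By regularity, the map $x\mapsto V_x$ is locally bounded and has a closed graph, so it is upper semicontinuous. For such a map, a uniform limit of solutions of the inclusion $(\dot x,\dot z)\in V_x$ is again a solution~\cite[Ch.~2, \S\,7]{Filippov}. Apply this to 1-Lipschitz admissible paths together with their length functions. We find that a uniform limit of such paths on a compact interval is admissible, and that $\ell$ is upper semicontinuous under this convergence.

Since the Riemannian metric is complete, the Arzel\`a--Ascoli theorem now gives~(1). It also gives the curve $\sigma$ in~(2), and~\eqref{eq:usc} follows from the upper semicontinuity of $T$ and $\ell$.

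It remains to check that $L(\sigma)=+\infty$. There is a smooth 1-form $\theta$, not necessarily closed, with $\theta(\xi)\ge|\xi|$ on $C^+$. Indeed, each cone contains no lines, so at each point some covector satisfies the strict inequality for $\xi\ne0$. Since $C^+$ is closed, a smooth extension of this covector satisfies it at nearby points, and we glue these forms by a partition of unity. The integral of $\theta$ over $\gamma_k|_{[s,0]}$ is at least $|s|$. The velocities converge weakly in charts, so the same is true for $\sigma_s$. If $L(\sigma)$ were finite, then $\sigma$ would lie in a compact set, and these integrals would be bounded.
\end{proof}

Fix a majorant $T$ and consider the supremum over \emph{all} rays with a given end:
\[
	B(y)=\sup\{v_T(\sigma)\ |\ \sigma\text{ is a ray},\ \sigma(0)=y\}.
\]
Note that $B\le T$. We say that a function $f$ is \emph{touched from above} at $y$ by a $C^1$ function $\varphi$ if $f(y)$ is finite, $\varphi(y)=0$, and $f\le f(y)+\varphi$ near $y$.

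\begin{lemma}\label{lem:B}
\emph{(1)} The function $B$ is upper semicontinuous. If $B(y)>-\infty$, then the supremum defining $B(y)$ is attained.

\emph{(2)} If admissible paths $\gamma_k$ start at $x_0$, their endpoints tend to $y$, and $L(\gamma_k)\to+\infty$, then $\limsup\ell(\gamma_k)\le B(y)$.

\emph{(3)} If $B$ is touched from above at $y$ by $\varphi$, then every ray attaining $B(y)$ is normal, and~\eqref{eq:normal} holds with this function $\varphi$.
\end{lemma}

\begin{proof}
(1) Let $\gamma_k$ be rays whose ends tend to $y$ and whose values tend to a limit $v$. For each $s$ we have $v_T(\gamma_k)\le T(\gamma_k(s))+\ell(\gamma_k|_{[s,0]})$. By~\eqref{eq:usc}, the limit ray $\sigma$ satisfies $v_T(\sigma)\ge v$. This proves both assertions.

(2) Pass to a subsequence along which $\ell(\gamma_k)$ tends to the upper limit, and parametrize $\gamma_k$ on $[-L(\gamma_k),0]$. Since $D\le T$, for each $s$ and all large $k$ we have $\ell(\gamma_k)\le T(\gamma_k(s))+\ell(\gamma_k|_{[s,0]})$. By~\eqref{eq:usc}, the limit ray has value at least $\lim\ell(\gamma_k)$.

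(3) Let $\sigma(0)=y$ and $v_T(\sigma)=B(y)$, and let $B\le B(y)+\varphi$ on a neighborhood $U$ of $y$. Take an admissible path $\gamma$ from $\sigma(s)$ to a point $y'\in U$. Replacing the segment $\sigma_s$ by $\gamma$ gives a ray with the end $y'$. The value of a ray is a limit at $-\infty$, so the new value is $B(y)-\ell(\sigma_s)+\ell(\gamma)$. Therefore
\[
	B(y)-\ell(\sigma_s)+\ell(\gamma)\le B(y')\le B(y)+\varphi(y').
\]
Since $B(y)$ is finite, this gives~\eqref{eq:normal}.
\end{proof}

\begin{lemma}\label{lem:touch}
Let $f\colon M\to[-\infty,+\infty]$ be upper semicontinuous and finite at $x$. Then there are points $y_j\to x$ such that $f(y_j)\ge f(x)$ and $f$ is touched from above at $y_j$.
\end{lemma}

\begin{proof}
Take a chart centered at $x$ and a closed ball around $x$ on which $f\le f(x)+1$. Let $y_j$ maximize $f(y)-j|y|^2$ on this ball. Then $f(x)+j|y_j|^2\le f(y_j)\le f(x)+1$. So $y_j\to x$, and for large $j$ the function $j|y|^2-j|y_j|^2$ touches $f$ from above at $y_j$.
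\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exist}]
We claim that
\begin{equation}\label{eq:bB}
	b_T(x)=B(x)\qquad\text{whenever }T(x)<+\infty.
\end{equation}
The inequality $b_T\le B$ follows from the upper semicontinuity of $B$. For the opposite inequality we may assume that $B(x)>-\infty$. Then $B(x)$ is finite. By Lemma~\ref{lem:touch}, the function $B$ is touched from above at points $y_j\to x$ with $B(y_j)\ge B(x)$. By Lemma~\ref{lem:B}, each $y_j$ is the end of a normal ray with value $B(y_j)$. Hence $b_T(x)\ge B(x)$.

Assertion~(1) follows from~\eqref{eq:bB} and Lemma~\ref{lem:B}(2). If $b_T(x_1)<\dist(x_0,x_1)$, then $x_1$ is reachable, and by~(1) a maximizing sequence of problem~\eqref{eq:problem} has bounded Riemannian lengths. Lemma~\ref{lem:limit}(1) gives a longest path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:abnormal}]
For the zero anti-norm on $C^+$, the function equal to $0$ on $F$ and to $-\infty$ outside $F$ is a majorant. Let $\Omega\subset F$ be the set of ends of rays contained in $F$. Then $\Omega=\{B\ge0\}$, so $\Omega$ is closed by Lemma~\ref{lem:B}(1). It is invariant, because an admissible path can be appended to a ray.

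Suppose that $\Omega\ne\varnothing$. Since $\Omega\ne M$ and $M$ is connected, $\Omega$ has a boundary point. In a chart around it choose a nearby point $a\notin\Omega$ and a point $y\in\Omega$ closest to $a$. The function $\varphi(z)=|z-a|^2-|y-a|^2$ is non-negative on $\Omega$ near $y$, and $d\varphi_y\ne0$. Take a ray in $F$ with the end $y$. All its points lie in $\Omega$, and so does every point reachable from them. Thus this ray is abnormal, a contradiction.

So $B\equiv-\infty$. By Lemma~\ref{lem:B}(2), admissible paths from $x_0$ to a given point have bounded Riemannian lengths. It remains to apply Lemma~\ref{lem:limit}(1) to the original anti-norm.

For the last assertion, write $\tau=df$ with $f(x_0)=0$ and take $F=\{f\ge0\}$.
\end{proof}

\section{Necessity of the existence condition}
\label{sec:necessity}

From now on we need more regularity.

\begin{definition}
A structure is \emph{smooth} if near each point there are smooth linearly independent vector fields $X_0,\dots,X_r$, a cone $C\subset\R^{r+1}$ and an anti-norm $\nu_0$ on it such that
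\[
	C^+_x=\Big\{\sum u_iX_i(x)\ \Big|\ u\in C\Big\},\qquad\nu\Big(\sum u_iX_i(x)\Big)=\nu_0(u).
\]
It is \emph{bracket generating} if the fields $\sum u_iX_i$, $u\in C$, and their iterated brackets span each tangent space. It is \emph{quadratic} if one can take
\[
	C=\Big\{u_0\ge\sqrt{u_1^2+\dots+u_r^2}\Big\},\qquad\nu_0(u)=\sqrt{u_0^2-u_1^2-\dots-u_r^2}.
\]
\end{definition}

No smoothness of $C$ or $\nu_0$ is required, so all invariant structures on homogeneous spaces are smooth. Quadratic structures are the time-oriented sub-Lorentzian structures in the sense of~\cite{Grochowski}. For $r+1=n$ they are the time-oriented Lorentzian metrics.

We describe an admissible path by its control $u(t)$, after dividing it into finitely many pieces covered by such frames. If we move the initial point slightly and keep the control, the path stays admissible and keeps its length. Its endpoint and its Riemannian length change continuously. It follows that the upper semicontinuous envelope
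\[
	\Db(x)=\lim_{r\to0+}\sup\{D(y)\ |\ \dist_R(x,y)<r\}
\]
is a majorant. Clearly, it is the least one. In this section and the next we take $T=\Db$ and write $b=b_{\Db}$. With this choice the estimate in Theorem~\ref{th:exist} is exact.

\begin{proposition}\label{prop:exact}
Let the structure be smooth, $\Db(x_1)<+\infty$ and $b(x_1)>-\infty$. Then there is a sequence as in Theorem~\emph{\ref{th:exist}(1)} with $\ell(\gamma_k)\to b(x_1)$.
\end{proposition}

\begin{proof}
By~\eqref{eq:bB} and Lemma~\ref{lem:B}(1), some ray $\sigma$ with the end $x_1$ has value $b(x_1)$. Take a path of length at least $\Db(\sigma(-k))-1/k$ from $x_0$ to a point close to $\sigma(-k)$, and continue it with the control of $\sigma_{-k}$. The resulting path $\gamma_k$ has length at least $b(x_1)-1/k$. If the point is close enough, then $\gamma_k$ ends within $1/k$ of $x_1$ and $L(\gamma_k)\ge L(\sigma_{-k})-1$. The upper bound for the lengths is Theorem~\ref{th:exist}(1).
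\end{proof}

Let $\E$ be the set of points to which there is a longest path from $x_0$, and let
\[
	\W=\{x\in M\ |\ \Db(x)<+\infty,\ b(x)<D(x)\}.
\]
Theorem~\ref{th:exist} says that $\W\subset\E$.

\begin{theorem}\label{th:necessity}
For every quadratic bracket generating structure and every point $x_0$, the set $\E\setminus\inter\W$ is meagre. If the structure is Lorentzian, this set also has measure zero.
\end{theorem}

For the proof we identify normal rays with Hamiltonian trajectories. Put $h_i(\lambda)=\langle\lambda,X_i\rangle$ for $\lambda\in T^*M$, and let $\vec h_i$ be the corresponding Hamiltonian vector fields. In the quadratic case the function $H=\frac12(h_0^2-h_1^2-\dots-h_r^2)$ and the set $S=\{H=\frac12,\ h_0>0\}$ do not depend on the frame. The projections of the trajectories of $\vec H$ in $S$ are the \emph{timelike normal geodesics}.

\begin{lemma}\label{lem:pmp}
Let the structure be smooth, and let $\gamma\colon[a,0]\to M$, $a<0$, be an admissible path with $|\dot\gamma|=1$ and control $u$. Let $\varphi$ be a $C^1$ function such that $\varphi(\gamma(0))=0$ and $\dist(\gamma(a),y)\le\ell(\gamma)+\varphi(y)$ for $y$ near $\gamma(0)$. Define $\lambda(t)\in T^*_{\gamma(t)}M$ by the adjoint equation
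\[
	\dot\lambda=\sum u_i(t)\,\vec h_i(\lambda),\qquad\lambda(0)=d\varphi_{\gamma(0)}.
\]
Then
\begin{equation}\label{eq:pmp}
	\lambda(t)\ge\nu\ \text{ on }C^+_{\gamma(t)}\text{ for all }t,\qquad\langle\lambda(t),\dot\gamma(t)\rangle=\nu(\dot\gamma(t))\ \text{ for a.e.\ }t.
\end{equation}
If the structure is quadratic, then $\lambda(0)\in S$, the trajectory of $\vec H$ through $\lambda(0)$ is defined on $[-\ell(\gamma),0]$, and $\lambda(t)$ is its point at the time $-\ell(\gamma|_{[t,0]})$.
\end{lemma}

\begin{proof}
The adjoint equation is linear in the fibers, so $\lambda$ is defined on $[a,0]$. Let $w$ be a bounded measurable function with $u+\varepsilon w\in C$ for $0\le\varepsilon\le1$. For small $\varepsilon$ the control $u+\varepsilon w$ defines an admissible path $\gamma^\varepsilon$ starting at $\gamma(a)$. By the assumption and the first variation formula for the endpoint,
\[
	\ell(\gamma^\varepsilon)-\ell(\gamma)\le\varphi(\gamma^\varepsilon(0))=\varepsilon\int_a^0\sum w_i(t)\,h_i(\lambda(t))\,dt+o(\varepsilon).
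\]
Let $w$ be equal to a vector $q\in C$ on a short interval and to zero elsewhere. Since $\nu_0(u+\varepsilon q)\ge\nu_0(u)+\varepsilon\nu_0(q)$, we get the first assertion of~\eqref{eq:pmp}. The choice $w=-u$ gives $\int\langle\lambda,\dot\gamma\rangle\,dt\le\ell(\gamma)$, and the second assertion follows.

In the quadratic case the first assertion means that $h_0>0$ and $H\ge\frac12$. By the equality case of the reverse Cauchy--Schwarz inequality, the second one then gives
\[
	H=\tfrac12,\qquad\nu_0(u)>0,\qquad u=\nu_0(u)\,(h_0,-h_1,\dots,-h_r)
\]
almost everywhere. Hence $\dot\lambda=\nu(\dot\gamma)\vec H(\lambda)$, which is the last assertion.
\end{proof}

The lemma applies to all segments of a normal ray with the same covector $\lambda(0)$. Applied to the zero anti-norm, it also shows that an abnormal ray has a lift $\lambda\ne0$ with $\lambda\ge0$ on $C^+$ and $\langle\lambda,\dot\sigma\rangle=0$.

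\begin{lemma}\label{lem:incomplete}
Let $\sigma$ be a normal ray of finite length for a quadratic structure, with a function $\varphi$ as in~\eqref{eq:normal}. Then $d\varphi_{\sigma(0)}\in S$, and the trajectory of $\vec H$ through this covector is not defined at the time $-\ell(\sigma)$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:pmp}. If the trajectory were defined at this time, then $\sigma$ would be a monotone reparametrization of a part of a compact smooth arc. This contradicts $L(\sigma)=+\infty$.
\end{proof}

\begin{lemma}\label{lem:key}
Let the structure be quadratic. If $x\in\E$ and $D$ is touched from above at $x$, then $x\in\W$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the touching function. Near $x$ we have $B\le\Db\le D(x)+\varphi$. In particular, $\Db(x)=D(x)<+\infty$ and $b(x)=B(x)\le D(x)$.

Suppose that $B(x)=D(x)$. Then $\varphi$ touches $B$ from above at $x$. By Lemma~\ref{lem:B}, there is a normal ray $\sigma$ with the end $x$ and the function $\varphi$, and $\ell(\sigma)\le D(x)$ by~\eqref{eq:value}. By Lemma~\ref{lem:incomplete}, the trajectory of $\vec H$ through $d\varphi_x$ is not defined on the whole interval $[-D(x),0]$. So $D(x)>0$, and a longest path from $x_0$ to $x$ is not constant. This path satisfies the assumptions of Lemma~\ref{lem:pmp} with the same function $\varphi$. Hence the same trajectory is defined on $[-D(x),0]$, a contradiction.
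\end{proof}

\begin{lemma}\label{lem:krener}
Let the structure be smooth and bracket generating, and let $N$ be a neighborhood of a point $x$. Then there are a neighborhood $N_1$ of $x$ and a non-empty open set $N_2\subset N$ such that every point of $N_2$ is reachable from every point of $N_1$. In particular, $D\ge\Db(x)$ on $N_2$.
\end{lemma}

\begin{proof}
By Krener's theorem (\cite{Krener}, see also the proof of~\cite[Theorem~8.1]{AS}), there are fields $Y_1,\dots,Y_n$ of the form $\sum u_iX_i$, $u\in C$, and positive times $t_1,\dots,t_n$ at which the map
\[
	(t_1,\dots,t_n)\mapsto e^{t_nY_n}\circ\dots\circ e^{t_1Y_1}(x)
\]
has rank $n$ and takes a value in the interior of $N$. Apply the implicit function theorem with $x$ as a parameter.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:necessity}]
First we note that
\begin{equation}\label{eq:open}
	\text{every open set that meets $\W$ also meets $\inter\W$.}
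\end{equation}
Indeed, let $x\in\W$. By upper semicontinuity, $\Db<+\infty$ and $b=B<D(x)$ on every small neighborhood $N$ of $x$. On the set $N_2\subset N$ from Lemma~\ref{lem:krener} we have $D\ge D(x)$. So $N_2\subset\W$.

For a positive integer $R$, let $\E_R$ be the set of points reached from $x_0$ by a longest path of Riemannian length at most $R$. It suffices to show that $\E_R\setminus\inter\W$ is nowhere dense. Suppose that it is dense in a non-empty open set $O$.

Let $x\in O$. By Lemma~\ref{lem:krener} there are points $y_k\in\E_R$ with $y_k\to x$ and $D(y_k)\ge\Db(x)$. Apply Lemma~\ref{lem:limit}(1) to the corresponding longest paths. We get a path $\gamma$ from $x_0$ to $x$ with $\ell(\gamma)\ge\Db(x)\ge D(x)$. Thus $O\subset\E$, and $D=\Db$ is finite on $O$. By Lemma~\ref{lem:touch}, this function is touched from above at some point of $O$. By Lemma~\ref{lem:key}, that point lies in $\W$. So $O$ meets $\inter\W$ by~\eqref{eq:open}, which contradicts the assumed density.

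Now let the structure be Lorentzian. We work in a coordinate box in which all coordinate vector fields are timelike and future directed. There $D$ is non-decreasing in each coordinate. Hence each line with direction $(1,\dots,1)$ meets the boundary of the set $\{D\ge0\}$ at most once, and the same holds for the set $\{D=+\infty\}$. So both boundaries have measure zero. Near any point of $\E$ outside them, the function $D$ is real-valued.

A real-valued function that is non-decreasing in each coordinate is differentiable almost everywhere~\cite{CC}. At a point of differentiability it is continuous and is touched from above by a $C^1$ function. By Lemma~\ref{lem:key}, such a point of $\E$ lies in $\W$. It lies in $\inter\W$, because $D$ is continuous at it and $B$ is upper semicontinuous.
\end{proof}

Theorem~\ref{th:necessity} has a geometric form that does not mention the threshold. Call a normal ray \emph{calibrated} if $\Db$ is finite on it and $\Db(\sigma(0))=\Db(\sigma(s))+\ell(\sigma_s)$ for all $s$. In the quadratic case such a ray is an incomplete timelike normal geodesic along which $\Db$ grows with unit speed.

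\begin{corollary}\label{crl:calibrated}
Let the structure be quadratic and bracket generating. Let $O$ be the interior of the set $\{0\le D<+\infty\}$, and let $Z$ be the closure of the set of ends of calibrated rays. Then longest paths from $x_0$ exist to all points of an open dense subset of $O\setminus Z$, and the set $\E\cap Z$ is meagre.
\end{corollary}

\begin{proof}
At the end $y$ of a calibrated ray we have $b(y)\ge\Db(y)\ge D(y)$. So $Z$ does not meet $\inter\W$, and $\E\cap Z$ is meagre by Theorem~\ref{th:necessity}.

Let $N\subset O\setminus Z$ be a non-empty open set. By Lemma~\ref{lem:krener}, $\Db$ is finite on $N$. If $N\cap\W=\varnothing$, then $D\le B\le\Db$ on $N$, and upper semicontinuity gives $B=\Db$ there. Lemmas~\ref{lem:touch} and~\ref{lem:B} then yield a normal ray with an end $y\in N$ and value $\Db(y)$. This ray is calibrated, a contradiction. So $N$ meets $\W$, and by~\eqref{eq:open} it meets $\inter\W\subset\E$.
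\end{proof}

\begin{remark}\label{rem:sharp}
The exceptional set in Theorem~\ref{th:necessity} may be non-empty. On the flat cylinder $\R\times S^1$ take a point $x_1$ reached by two timelike longest paths, and remove an interior point of one of them. The other path is still longest. The final part of the damaged path is a ray with value $D(x_1)$, so $x_1\notin\W$.

The theorem also does not extend to arbitrary anti-norms. On the punctured Minkowski plane with $\nu=dt$ every admissible path is longest. But if the puncture lies inside the future cone of $x_0$, then $b=D$ inside the future cone of the puncture.
\end{remark}

\section{Complete and invariant structures}
\label{sec:invariant}

We call a structure \emph{complete} if every normal ray has infinite length. By Lemma~\ref{lem:incomplete}, a quadratic structure is complete if the flow of $\vec H$ on $S$ is defined for all negative times. Nothing is required of lightlike or strictly abnormal extremals. For complete structures the threshold need not be computed.

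\begin{corollary}\label{crl:complete}
Let the structure be smooth and complete.
\begin{enumerate}
	\item[\emph{(1)}] If $x_1$ is reachable from $x_0$ and $\dist(x_0,\cdot)$ is bounded above near $x_1$, then there is a longest path from $x_0$ to $x_1$.
	\item[\emph{(2)}] If the structure is also bracket generating, then the following are equivalent:
	\begin{enumerate}
		\item[\emph{(a)}] there is a longest path from $x$ to $y$ whenever $y$ is reachable from $x$;
		\item[\emph{(b)}] $\dist(x,y)<+\infty$ for all $x,y\in M$;
		\item[\emph{(c)}] there is an exact 1-form $\tau$ with $\tau(\xi)\ge|\xi|$ on $C^+$.
	\end{enumerate}
\end{enumerate}
\end{corollary}

Recall that a regular structure is \emph{globally hyperbolic} if it has no non-constant closed admissible paths and, for any compact sets $K$ and $K'$, the admissible paths from $K$ to $K'$ fill a compact set. We use the following theorem of P.~Bernard and S.~Suhr~\cite{BS}, see also~\cite[Theorem~3.12]{Minguzzi}: for a globally hyperbolic structure and any Riemannian metric, there is a smooth function $f$ with $df(\xi)\ge|\xi|$ on $C^+$.

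\begin{proof}
(1) We have $\Db<+\infty$ near $x_1$. By~\eqref{eq:value}, a ray of infinite length that ends there has value $-\infty$. So $b(x_1)=-\infty$, and Theorem~\ref{th:exist} applies.

(2) The implication (a)$\Rightarrow$(b) is obvious, and (c)$\Rightarrow$(a) follows from Lemma~\ref{lem:limit}(1). Assume~(b). Suppose that there are admissible paths whose Riemannian lengths tend to infinity, whose initial points tend to $x$, and whose endpoints tend to $x_1$. By Lemma~\ref{lem:krener} for the opposite cones, we can choose $x_0$ so that all points near $x$ are reachable from $x_0$. Extend our paths backwards to $x_0$. By~(b) and Lemma~\ref{lem:krener} we have $\Db(x_1)<+\infty$. Hence $b(x_1)=-\infty$, contrary to Theorem~\ref{th:exist}(1).

So admissible paths between two compact sets have bounded Riemannian lengths. This excludes non-constant closed paths. The set filled by such paths is bounded, and it is closed by Lemma~\ref{lem:limit}(1). Thus the structure is globally hyperbolic, and~(c) follows.
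\end{proof}

\begin{remark}
In assertion~(1), finiteness of the distance at the single point $x_1$ is not enough. Consider the anti-de Sitter plane $(dt^2-dx^2)/\cos^2x$, $|x|<\pi/2$, which is geodesically complete, with $x_0=(0,0)$. The timelike geodesics from $x_0$ are $\sin x=k\sin t$ with $|k|<1$, and $D<\pi$ in the domain $|x|<t<\pi-|x|$. The Lorentzian distance is lower semicontinuous~\cite{BEE}, so $0<D\le\pi$ at the point $(t,x)=(3\pi/4,\pi/4)$. None of these geodesics passes through it.
\end{remark}

Now let $G$ be a connected Lie group with a left-invariant Riemannian metric. A left-invariant structure is given by a cone $C\subset\g$ and an anti-norm $\nu$ on it. Completeness holds automatically if $\nu$ is steep enough at the boundary of the cone.

\begin{theorem}\label{th:invariant}
Suppose that a left-invariant structure on $G$ satisfies one of the following conditions.
\begin{enumerate}
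	\item[\emph{(1)}] There are constants $k,c_1,c_2>0$ and a vector $e\in C$ such that
	\[
		\|\Ad_g\|\le c_1\big(1+\dist_R(\id,g)\big)^k,\qquad\nu(u+\varepsilon e)\ge c_2\,\varepsilon^{1/(k+1)}
	\]
	for all $g\in G$, all $u\in C$ with $|u|=1$, and all $\varepsilon\in(0,1]$.
	\item[\emph{(2)}] The cone and the anti-norm are $\Ad$-invariant, and there is $e\in C$ such that $\nu(u+\varepsilon e)/\varepsilon\to+\infty$ as $\varepsilon\to0+$ for every $u\in C\setminus0$.
\end{enumerate}
Then there is a longest path from $x_0$ to every reachable point near which $\dist(x_0,\cdot)$ is bounded above.
\end{theorem}

\begin{proof}
By Corollary~\ref{crl:complete}, it suffices to prove completeness. Let $\sigma$ be a normal ray with $\dot\sigma(s)=\sigma(s)_*u(s)$ and $|u(s)|=1$. Let $h(s)\in\g^*$ be the left shift to the identity of the covector $\lambda(s)$ from Lemma~\ref{lem:pmp}. The flow of a left-invariant field consists of right shifts, so
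\[
	h(s)=h(0)\circ\Ad_{\sigma(0)^{-1}\sigma(s)},\qquad\dot h(s)=h(s)\circ\ad u(s).
\]
By~\eqref{eq:pmp}, we have $h(s)\ge\nu$ on $C$, with equality at $u(s)$ for almost all $s$.

In case~(1), $\langle h(s),e\rangle\le c_3(1+|s|)^k$ for some constant $c_3$. Therefore
\[
	\nu(u(s))=\langle h(s),u(s)+\varepsilon e\rangle-\varepsilon\langle h(s),e\rangle\ge c_2\,\varepsilon^{1/(k+1)}-c_3\,\varepsilon\,(1+|s|)^k.
\]
For $\varepsilon=\delta(1+|s|)^{-k-1}$ the right-hand side equals $(c_2\delta^{1/(k+1)}-c_3\delta)/(1+|s|)$. The numerator is positive for small $\delta>0$, so $\ell(\sigma)=+\infty$.

In case~(2), for almost all $s$ the function $g\mapsto\langle h(s),\Ad_gu(s)\rangle$ has a minimum at the identity. Hence $h(s)\circ\ad u(s)=0$, and $h$ is constant. If $\langle h,u\rangle=0$ for some $u\in C\setminus0$, then $\nu(u+\varepsilon e)\le\varepsilon\langle h,e\rangle$, contrary to the assumption. So $h$ has a positive minimum on the unit vectors of $C$, and $\nu(u(s))=\langle h,u(s)\rangle$ is bounded away from zero.
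\end{proof}

\begin{corollary}\label{crl:nilpotent}
Let $G$ be nilpotent of step $m\ge2$. Let $(u_0,u')$ be linear coordinates on an arbitrary subspace of $\g$, and put
\[
	C=\{u_0\ge|u'|\},\qquad\nu(u)=(u_0^p-|u'|^p)^{1/p},\qquad p\ge m.
\]
Then the conclusion of Theorem~\emph{\ref{th:invariant}} holds. In particular, it holds for all left-invariant quadratic structures on groups of step~$2$.
\end{corollary}

\begin{proof}
Along any path with $\dot g=g_*u$, the operator $A=\Ad_g$ satisfies $\dot A=A\circ\ad u$. Products of $m$ operators $\ad$ vanish, so the Volterra series gives the first inequality of condition~(1) with $k=m-1$. For $e=(1,0)$ we have $\nu(u+\varepsilon e)^p\ge p\,u_0^{p-1}\varepsilon$, which gives the second one.
\end{proof}

In contrast to the result of~\cite{LP} on Carnot groups, the cone here may meet $[\g,\g]$ outside the origin. In that case there is no closed left-invariant time form, and the distance may be infinite at some points.

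\begin{remark}
The steepness assumptions in Theorem~\ref{th:invariant} cannot be omitted. On the group $\R\times S^1$ take $C=\{u_1,u_2\ge0\}$ and $\nu(u)=u_1u_2/(u_1+u_2)$. Every admissible path from the identity to a point $(t,\vartheta)$ with $t>0$ is shorter than $t$. The lengths of straight paths tend to $t$ as the number of turns grows. So the distance is locally bounded, but there is no longest path to such a point.
\end{remark}

\section{Discussion of the results}
\label{sec:discussion}

The classical Avez--Seifert theorem~\cite{BEE} gives longest paths on globally hyperbolic Lorentzian manifolds. Sub-Lorentzian versions were obtained in~\cite{Grochowski,Sachkov}, and E.~Minguzzi~\cite[Theorem~2.55]{Minguzzi} proved it for closed cone fields with upper semicontinuous anti-norms. R.\,G.~Beden~\cite{Beden} allowed more general growth functions in~\eqref{eq:LP} and showed that the existence of such an exact form is equivalent to global hyperbolicity. In all these results the admissible paths from $x_0$ to $x_1$ stay in a compact set. From our point of view, global hyperbolicity is the case in which there are no rays to examine.

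\begin{proposition}Let $(M,C^+,\nu)$ be a regular sub-Lorentzian manifold.
\begin{enumerate}
	\item[\emph{(1)}] If $H^1(M)=0$, a form $\tau$ satisfies~\eqref{eq:LP}, and $C^+_{x_0}\ne\{0\}$, then $\tau$ satisfies the conditions of Theorem~\emph{\ref{th:abnormal}}.
	\item[\emph{(2)}] If the structure is globally hyperbolic, then there is a majorant $T<+\infty$ with $b_T\equiv-\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The form is exact, non-negative on $C^+$, and non-zero at $x_0$. For any ray $\sigma$ we have
\[
	\int_\sigma\tau\ge\int_0^\infty\frac{ds}{1+\dist_R(A,\sigma(0))+s}=+\infty.
\]

(2) Choose a Riemannian metric whose norm on $C^+$ is at least $\max(|\xi|,\nu(\xi))$. Let $f$ be the Bernard--Suhr function for this metric, with $f(x_0)=0$. It defines a majorant, and no ray is contained in $\{f\ge0\}$.
\end{proof}

If $C^+_{x_0}=\{0\}$, then the cones vanish near $x_0$ and the problem is trivial. So Theorems~\ref{th:exist} and~\ref{th:abnormal} contain the existence theorems of~\cite{LP} and~\cite{Minguzzi}. Example~\ref{ex:sl2} shows that Theorem~\ref{th:exist} is strictly stronger, even for left-invariant structures. By Theorem~\ref{th:necessity}, in the quadratic bracket generating case no other sufficient condition can add more than a meagre set of endpoints.

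Some results go beyond global hyperbolicity in the Lorentzian case. M.~S\'anchez~\cite{Sanchez} obtained longest paths between causally related points at finite distance when $M\times\R$ is causally simple. Limits of maximizing sequences in timelike complete manifolds were studied in connection with the splitting theorem, see~\cite{EG}. Such a limit may be a lightlike ray, about which timelike completeness says nothing. We avoid lightlike and strictly abnormal limits by moving the endpoint to a point where $B$ is touched from above.

The closest argument we know is due to L.~Heidenreich and C.~Lange~\cite{HL}. They move an endpoint along a timelike curve with a linear penalty, and prove that completeness of timelike rays is equivalent to Busemann's finite compactness. Their manifolds are smooth, Lorentzian and globally hyperbolic, so the existence of longest paths is an input of their proof.

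Several ideas used above come from other areas.
\begin{itemize}
	\item Comparing a supremum with its level at infinity is the concentration-compactness principle of P.-L.~Lions~\cite{Lions}.
	\item The function $B$ is an analogue of a Busemann function or a weak KAM solution~\cite{Fathi}.
	\item Finding normal extremals at the points where a distance is touched by a smooth function is a sub-Riemannian technique~\cite{RT,Agrachev}.
	\item Corollary~\ref{crl:complete} parallels the coercivity of functionals that are bounded below and satisfy the Palais--Smale condition~\cite{CLW}.
	\item Theorem~\ref{th:abnormal} is related to R.~Geroch's test for Cauchy surfaces by lightlike geodesics~\cite{Geroch}. Its proof uses the boundary of a viability kernel, as in~\cite{Quincampoix}.
	\item Geodesic completeness of left-invariant pseudo-Riemannian metrics was derived from linear growth of $\Ad$ in~\cite{EFSZ}. Theorem~\ref{th:invariant}(1) follows this idea.
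\end{itemize}

We do not know whether the exceptional set in Theorem~\ref{th:necessity} has measure zero for every bracket generating distribution.

\end{document}
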